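# ARITHMETIC IMPLICATIONS OF PARALLEL HYPERPLANES ON DIMENSION COMPLEXITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A hyperplane separator accepts $x\in\mathbb R^n$ when $w^Tx+b$ lies in a fixed countable set $S$. We ask how many features a halfspace needs to simulate these classifiers on every finite dataset. For fixed finite $s=|S|$, polynomial features give $O(n^{2s})$. We prove that this order is optimal exactly when the differences of $S$ are commensurable. If instead $S$ is algebraically independent and $s\ge2$, the answer is $\Theta(n^4)$ with absolute constants, even for $s=\infty$. Every integer exponent from 4 upward occurs. For general finite $S$, we give arithmetic upper and lower bounds, which need not match. On real inputs, the savings come from field automorphisms and derivations. A single measurable feature map needs $\Theta(n^{2s})$ features for finite $S$, and exponentially many for countably infinite $S$.

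## 1 INTRODUCTION

To reject anomalies, a classifier can confine normal data to a thin region. Lau et al. (2023) use one hyperplane for this purpose. Lau et al. (2024) allow a set $S$ of parallel hyperplanes, and argue that the classifier stays linear while gaining expressivity with each one. We test this idea with dimension complexity, the number of features needed to turn a hypothesis class into halfspaces (Ben-David et al., 2002). The standard construction uses $O(n^{2s})$ polynomial features for $s$ hyperplanes. For equally spaced hyperplanes, the spectral bound of Forster (2002), applied to parities, gives $\Omega(n^s)$. We find that the answer depends on arithmetic. First, commensurable hyperplanes need the full $n^{2s}$. Second, generically placed hyperplanes need $n^4$, however many there are beyond the first. Polynomial features can therefore miss the optimum by an arbitrarily large power of $n$. Third, no measurable feature map on $\mathbb R^n$ achieves this saving. Our lower bounds lose only constant factors, and those for unrestricted features hold already on integer inputs.

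## 2 ARITHMETIC STRUCTURE BEHIND GEOMETRIC EXPRESSIVITY

**Linearization** Fix a nonempty countable $S\subseteq\mathbb R$, whose elements we call offsets. The class $\mathcal H_S^n$ consists of the maps $x\mapsto\mathbb I_S(w^Tx+b)$ on $\mathbb R^n$ and their label flips. A map $v:X\to\mathbb R^r$ *linearizes* a class on a finite set $X$ if each hypothesis $h$ has a vector $u$ such that, for all $x\in X$,

$$\langle u,v(x)\rangle<0\ \text{ if }h(x)=1,\qquad \langle u,v(x)\rangle>0\ \text{ if }h(x)=0.$$

The *dimension complexity* $\mathrm{dc}(\mathcal H_S^n)$, or sign-rank, is the least $r$ for which every finite $X\subset\mathbb R^n$ admits such a map. We write $\mathrm{dc}_{\rm meas}$ when one Lebesgue measurable map on $\mathbb R^n$ must work for all finite $X$. Label flipping only negates $u$, so we ignore it. For finite $S$, the polynomials $\prod_{\theta\in S}(w^Tx+b-\theta)^2-\varepsilon$ give

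$$\mathrm{dc}(\mathcal H_S^n)\le \mathrm{dc}_{\rm meas}(\mathcal H_S^n)\le\binom{n+2s}{2s}.\tag{1}$$

Asymptotic notation refers to $n\to\infty$ with $S$ fixed. Table 1 illustrates our results.

Table 1: Features needed for $s$ parallel hyperplanes. The last two sets are algebraically independent by the Lindemann–Weierstrass theorem.

| Offsets $S$ | $\mathrm{dc}$ | $\mathrm{dc}_{\rm meas}$ |
|---|---|---|
| $\{1,\dots,s\}$ | $\Theta(n^{2s})$ | $\Theta(n^{2s})$ |
| $\{j+j^2\sqrt2:1\le j\le s\}$, $s\ge4$ | $\Theta(n^{s})$ | $\Theta(n^{2s})$ |
| $\{i+j\sqrt2:1\le i,j\le\sqrt s\}$, $s$ a square | $\Theta(n^{2\sqrt s})$ | $\Theta(n^{2s})$ |
| $e^{\sqrt p}$ for the first $s\ge2$ primes $p$ | $\Theta(n^4)$ | $\Theta(n^{2s})$ |
| $e^{\sqrt p}$ for all primes $p$ | $\Theta(n^4)$ | at least $2^{\Omega(n)}$ |

**Generic offsets** Almost every $s$-tuple of reals is algebraically independent over $\mathbb Q$. For such offsets, all hyperplanes after the second cost only a constant factor in total:

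**Theorem 2.1.** *Let $S\subset\mathbb R$ be countable and algebraically independent over $\mathbb Q$, with $2\le|S|\le\infty$. Then, for an absolute constant $c>0$ and all $n$,*
$$cn^4\le \mathrm{dc}(\mathcal H_S^n)\le\binom{4n+4}{4}.$$

**Arbitrary offsets** Every finite $S$ can be written as $\{\theta_0+\theta^Ta:a\in A\}$, where $A\subset\mathbb Q^m$ and the reals $\theta_1,\dots,\theta_m$ are linearly independent over $\mathbb Q$. We call $A$ a *rational model* of $S$. For a finite nonempty $A\subset\mathbb R^m$, define two degrees:

- $\alpha(A)$ is the least degree of a nonzero polynomial that is nonnegative on $\mathbb R^m$ and vanishes on $A$.
- $\beta(A)$ is the least $k$ such that, for every finite $T\subset\mathbb R^m\setminus A$, some polynomial of degree at most $k$ is negative on $A$ and positive on $T$.

In particular, $\beta(A)\le k$ if $A$ is exactly the zero set of a nonnegative polynomial of degree $k$.

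**Theorem 2.2.** *Let $S$ be finite and nonempty with rational model $A\subset\mathbb Q^m$. Then, for some $c>0$ depending only on $m$ and $\alpha(A)$,*
$$cn^{\alpha(A)}\le \mathrm{dc}(\mathcal H_S^n)\le\binom{(2m-1)n+\beta(A)}{\beta(A)}.$$

Call a set *commensurable* if its differences are rational multiples of one real number. The lower bound also applies along lines and polynomial curves in the model (Proposition C.5), which often determines the exact order:

**Corollary 2.3.** *Let $|S|=s<\infty$, and let $\ell$ be the size of a largest commensurable subset of $S$.*

*(a) $\mathrm{dc}(\mathcal H_S^n)$ is $\Omega(n^{2\ell})$ and $O(n^{2\max\{\ell,\lceil s/2\rceil\}})$. Hence it is $\Theta(n^{2\ell})$ whenever $\ell\ge s/2$, and it is $\Theta(n^{2s})$ if and only if $S$ is commensurable.*

*(b) If $S$ has rational model $\{1,\dots,q\}^m$, then $\mathrm{dc}(\mathcal H_S^n)=\Theta(n^{2q})$.*

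*(c) If $S=\{j+j^2\sqrt2:1\le j\le s\}$ and $s\ge4$, then $\mathrm{dc}(\mathcal H_S^n)=\Theta(n^s)$.*

**Measurable features** Each upper bound above uses one feature map on all of $\mathbb R^n$, built with the axiom of choice. On rational inputs, it reduces to ordinary polynomial features of degree 4 or $\beta(A)$. On real inputs, its irregularity is essential:

**Theorem 2.4.** *If $1\le|S|=s<\infty$, then $\mathrm{dc}_{\rm meas}(\mathcal H_S^n)=\Theta(n^{2s})$. If $S$ is countably infinite, then $\mathrm{dc}_{\rm meas}(\mathcal H_S^n)\ge2^{cn}$ for an absolute $c>0$ and all large $n$.*

## 3 CONCLUSION

The number of hyperplanes determines the cost of measurable features, while the cost of unrestricted features depends on rational relations among the offsets. We found the exact order for generic offsets, commensurable offsets and several families between them. We have not found it for every finite $S$. For example, if the rational model consists of five points on a circle, our bounds are $\Omega(n^4)$ and $O(n^5)$.

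## A BACKGROUND ON SCALING AND LIMITS OF FEATURES

We collect two standard tools. The first is Forster's scaling. We use the following form (Böröczky et al., 2015). Suppose a random nonzero vector $v$ in a Euclidean space $U$ lies in each proper nonzero subspace $U'$ with probability less than $\dim U'/\dim U$. Then, for some invertible linear $M:U\to U$, the vector $Mv/|Mv|$ has second moment matrix $\mathrm{Id}/\dim U$.

**Lemma A.1.** *Let $v$ be a measurable map from a probability space to $\mathbb R^r\setminus\{0\}$. There are a subspace $U$ with $\mathbb P(v\in U)>0$ and a measurable map $\tilde v$ into the unit ball of $U$ with two properties.*

*(i) Every unit $\tilde u\in U$ satisfies $\mathbb E\langle\tilde u,\tilde v\rangle^2\ge1/r$.*

*(ii) For every $u\notin U^\perp$, there is a unit $\tilde u\in U$ such that $\langle\tilde u,\tilde v(x)\rangle$ is a nonnegative multiple of $\langle u,v(x)\rangle$ at every $x$.*

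*Proof.* Take a nonzero $U$ of least dimension with $\mathbb P(v\in U)\ge\dim U/r$. By minimality, the cited result applies conditionally on $v\in U$. Set $\tilde v=Mv/|Mv|$ on this event and $\tilde v=0$ elsewhere, which gives (i). For (ii), project $u$ to $U$, apply $M^{-T}$ and normalize. ∎

A *kernel* on a probability space $\Omega$ will mean a function $F(w,x)=\langle u(w),v(x)\rangle$, where $u,v$ are Borel maps into the unit ball of $\mathbb R^r$. Expectations use independent $w,x\in\Omega$.

**Lemma A.2.** *Let $F_i$ be kernels with the same $r$ on an atomless standard probability space $\Omega$. There are a subsequence and jointly Borel maps $u,v$ from $\Omega\times[0,1]$ to the unit ball with the following property. Write $F^{\omega,\omega'}(w,x)=\langle u(w,\omega),v(x,\omega')\rangle$. For every continuous $\chi:[-1,1]\to\mathbb R$,*
$$\chi(F_i)\to\iint\chi(F^{\omega,\omega'})\,d\omega\,d\omega'\quad\text{weakly in }L^2(\Omega^2).$$

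*Proof.* By the Young measure theorem (Ball, 1989), there are a subsequence and a measurable family of probability measures $\mu_w$ on the ball such that $g(u_i(w))\to\int g\,d\mu_w$ weakly for every continuous $g$. Such a family is the law of a jointly Borel $u(w,\omega)$ with $\omega$ uniform (Kallenberg, 2002, Lemma 3.22). Do the same for $v_i$. Tensor products of bounded weakly convergent sequences converge weakly. This proves the claim for polynomial $\chi$, and uniform approximation gives the rest. ∎

## B PROOF OF THE UPPER BOUNDS

### B.1 ALGEBRAICALLY INDEPENDENT $S$

A *derivation* is a $\mathbb Q$-linear map $D:\mathbb R\to\mathbb R$ with $D(yz)=yDz+zDy$. Extend $S$ to a transcendence basis $B$ of $\mathbb R$ over $\mathbb Q$. Every function $B\to\mathbb R$ extends uniquely to a derivation. Let $\partial_\theta$ extend the indicator of $\theta\in B$. For each $z$, only finitely many $\partial_\theta z$ are nonzero, and every derivation satisfies $Dz=\sum_{\theta\in B}D(\theta)\,\partial_\theta z$.

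For $f\in\mathbb Q[t]$, let $D_f$ send $\theta\in S$ to $f(\theta)$ and vanish on $B\setminus S$. We claim that three equations of degree at most two describe all of $S$:

$$z\in S\iff D_1z=1,\quad D_{t^2}z=z^2,\quad D_{t^3}z=z\,D_{t^2}z.\tag{2}$$

Elements of $S$ satisfy the equations by definition. Conversely, suppose $z$ satisfies them. The $\mathbb Q$-vector space
$$\mathcal L=\{f\in\mathbb Q[t]:D_fz=f(z)\}$$
then contains $1,t^2,t^3$.

Put $[f,g]=fg'-gf'$. The derivations $D_fD_g-D_gD_f$ and $D_{[f,g]}$ agree on $B$, so they are equal. For $f,g\in\mathcal L$, we obtain
$$D_{[f,g]}z=D_f(g(z))-D_g(f(z))=g'(z)f(z)-f'(z)g(z).$$
Thus $\mathcal L$ is closed under brackets. Since $[1,t^2]=2t$ and $[t^2,t^k]=(k-2)t^{k+1}$, it contains every monomial.

By linearity, $\sum_{\theta\in S}f(\theta)\,\partial_\theta z=f(z)$ for every real polynomial $f$. If $z\notin S$, choose $f$ to equal 1 at $z$ and to vanish at the finitely many $\theta\in S$ with $\partial_\theta z\ne0$. This is a contradiction, which proves (2).

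Now put $\hat x=(x,D_1x,D_{t^2}x,D_{t^3}x)\in\mathbb R^{4n}$, applying derivations coordinatewise. For $z=w^Tx+b$, the product rule gives
$$Dz=w^TDx+(Dw)^Tx+Db.$$
Hence $z,D_1z,D_{t^2}z,D_{t^3}z$ are affine functions of $\hat x$, and
$$(D_1z-1)^2+(D_{t^2}z-z^2)^2+(D_{t^3}z-zD_{t^2}z)^2-\varepsilon$$
has degree at most 4 in $\hat x$. By (2), it has the required signs on any finite dataset once $\varepsilon>0$ is small. The monomials of degree at most 4 in $\hat x$ give the upper bound of Theorem 2.1. ∎

### B.2 FINITE $S$

We first recall Artin's argument that the vectors $(\sigma\theta_1,\dots,\sigma\theta_m)$, for $\sigma\in\mathrm{Aut}(\mathbb C)$, span $\mathbb C^m$. Otherwise, take a nonzero $c$ of minimal support with $\sum_jc_j\sigma\theta_j=0$ for all $\sigma$, scaled so that one entry is 1. For any automorphism $\tau$, the vector $\tau c-c$ is another such relation with smaller support, so it is zero. The fixed field of $\mathrm{Aut}(\mathbb C)$ is $\mathbb Q$, so $c$ is rational. Taking $\sigma=\mathrm{id}$ contradicts the independence of the $\theta_j$.

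We can therefore choose $\sigma_1=\mathrm{id},\sigma_2,\dots,\sigma_m$ with $M=(\sigma_i\theta_j)_{i,j}$ invertible. For real $z$, define
$$\pi(z)=\mathrm{Re}\left[M^{-1}\big(\sigma_i(z-\theta_0)\big)_{i=1}^m\right]\in\mathbb R^m.$$
For $a\in\mathbb Q^m$, we have $\pi(\theta_0+\theta^Ta)=a$. The first row of $M$ is the real vector $\theta^T$, so also $\theta_0+\theta^T\pi(z)=z$ for every real $z$. Together these give $z\in S\iff\pi(z)\in A$.

Automorphisms preserve sums and products. Thus $\pi(w^Tx+b)$ is a real affine function of
$$\hat x=\big(x,(\mathrm{Re}\,\sigma_ix,\mathrm{Im}\,\sigma_ix)_{i=2}^m\big)\in\mathbb R^{(2m-1)n}.$$
On a finite dataset, it takes finitely many values outside $A$. Composing it with a polynomial from the definition of $\beta(A)$ gives the required signs with degree at most $\beta(A)$ in $\hat x$. This proves the upper bound of Theorem 2.2. ∎

## C PROOF OF THE LOWER BOUNDS

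Appendix B exploits the fact that features can behave differently on a hyperplane and just beside it. We first bound kernels on spheres, where averaging rules this out. We then show that arbitrary features on integer inputs produce such kernels.

### C.1 KERNELS ON SPHERES

For $w,x\in(\mathbb R^n)^m$, write $Z(w,x)=(w_l^Tx_l)_{l=1}^m$. Let $\Sigma=(\mathbb S^{n-1})^m$ carry the uniform measure, and let $I=[-\frac12,\frac12]^m$. The group $G=O(n)^m$ acts transitively on each level set $\{Z=z\}\subset\Sigma^2$. For a bounded Borel function $K$ on $\Sigma^2$, let $\Phi_K(z)$ be its invariant average over this level set. This is a version of $\mathbb E[K\mid Z=z]$.

**Lemma C.1.** *Let $K(w,x)=\langle U(w),V(x)\rangle$ for bounded Borel vector-valued $U,V$ on $\Sigma$. For every multi-index $\gamma$ with $|\gamma|\le(n-4)/2$, the derivative $\partial^\gamma\Phi_K$ exists and is continuous on $I$, and*
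$$|\partial^\gamma\Phi_K|\le12^{|\gamma|}\,\gamma!\,\|U\|_2\|V\|_2.$$

*Proof.* Decompose $U,V$ into spherical harmonics on each factor. The Funk–Hecke and Laplace formulas (Atkinson & Han, 2012, Chapter 2) give
$$\Phi_K(z)=\sum_{j\in\mathbb Z_{\ge0}^m}\langle U_j,V_j\rangle_{L^2}\prod_lP_{j_l}(z_l),\qquad P_j(t)=\mathbb E\,g_Y(t)^j.$$
Here $g_y(t)=t+iy\sqrt{1-t^2}$, and $Y$ has density proportional to $(1-y^2)^{(n-4)/2}$ on $[-1,1]$. The coefficients have absolute sum at most $\|U\|_2\|V\|_2$. It therefore suffices to prove $|P_j^{(k)}(t)|\le12^kk!$ for $|t|\le\frac12$ and $k\le(n-4)/2$.

For such real $t$, we have $|g_y(t)|^2=1-(1-t^2)(1-y^2)$, so $|g_y(t)|\le1-\frac38(1-y^2)$. Also $|g_y'|\le2$ on the complex disc of radius $\frac58$ about 0. Hence $|g_y|\le1$ on the disc of radius $(1-y^2)/8$ about $t$. Cauchy's estimate yields
$$|P_j^{(k)}(t)|\le8^kk!\,\mathbb E(1-Y^2)^{-k}.$$
For $\nu\ge1$, lowering $\nu$ by one multiplies $\int_{-1}^1(1-y^2)^\nu dy$ by $1+\frac1{2\nu}\le\frac32$. The last expectation is thus at most $(3/2)^k$. ∎

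Since $Z$ has positive density on $I$, continuity shows that $K\ge0$ almost everywhere (a.e.) implies $\Phi_K\ge0$ throughout $I$.

The next lemma is the source of the sharp exponent. It shows that squaring a nonnegative kernel doubles the order to which its average vanishes.

**Lemma C.2.** *Let $n\ge4k+4$. Let $F$ be a kernel on $\Sigma$ with $F\ge0$ a.e. and $\Phi_F(z)=O(|z|^k)$ as $z\to0$. Then*
$$\mathbb EF^2\le C_{m,k}\,n^{-k},\qquad C_{m,k}=(12m)^{2k}(2k-1)!!.$$

*Proof.* Write $F^g(w,x)=F(gw,gx)$. Let $\bar F$ be the average of $F^g$ over a neighborhood $\mathcal N$ of the identity in $G$, of Haar probability $|\mathcal N|$. The average of $F^g$ over all of $G$ is $\Phi_F(Z)$. By nonnegativity, $0\le\bar F\le\Phi_F(Z)/|\mathcal N|$ a.e.

Each $FF^g$ is a kernel, with features $u(w)\otimes u(gw)$ and $v(x)\otimes v(gx)$. Thus $\Phi_{F\bar F}$, the average of the $\Phi_{FF^g}$, is $C^{2k}$ on $I$. By continuity,
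$$0\le\Phi_{F\bar F}(z)\le\Phi_F(z)^2/|\mathcal N|=O(|z|^{2k}).$$
Its derivatives of order below $2k$ therefore vanish at 0.

As $g$ tends to the identity, the two features converge in $L^2$ to $u\otimes u$ and $v\otimes v$. Shrinking $\mathcal N$ and applying Lemma C.1, we find that the same derivatives of $\Phi_{F^2}$ vanish at 0. Taylor's theorem and Lemma C.1 now give
$$\Phi_{F^2}(z)\le(12\|z\|_1)^{2k}$$
on $I$. The inequality also holds outside $I$, since $F^2\le1$. Take expectations and use $\mathbb EZ_l^{2k}\le(2k-1)!!\,n^{-k}$. ∎

**Lemma C.3.** *Let $A\subset\mathbb R^m$ be finite and nonempty, $k=\alpha(A)$ and $n\ge4k+4$. Let $F_i$ be kernels on $\Sigma$ with the same $r$, with $F_i\ge0$ a.e. and $\mathbb EF_i^2\ge\mu$. Suppose there are positive $\delta_i\to0$ and diagonal matrices $\Delta_i$, with diagonal entries in $[1,4]$, such that*
$$\Phi_{F_i}(\delta_i\Delta_ia)\le\delta_i^k\quad\text{for all }a\in A.$$
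*Then $\mu\le C_{m,k}n^{-k}$.*

*Proof.* Let $T_i$ be the Taylor polynomial of $\Phi_{F_i}$ at 0 through degree $k-1$. Lemma C.1 gives
$$|\Phi_{F_i}(z)-T_i(z)|\le(12\|z\|_1)^k\quad\text{on }I.\tag{3}$$
Put $q_i(y)=\delta_i^{-k}T_i(\delta_i\Delta_iy)$. By (3), the sequence $q_i(y)$ is bounded below for each $y\in\mathbb R^m$, and bounded for each $y\in A$.

If the coefficients of $q_i$ were unbounded, a normalized subsequence would converge to a nonzero, nonnegative polynomial of degree below $k$ that vanishes on $A$. This contradicts $k=\alpha(A)$. The coefficients of $q_i$ are therefore bounded, so those of $T_i$ are $O(\delta_i)$.

Apply Lemma A.2 with $\chi(t)$ equal to $\max(-t,0)$, $t^2$ and $t$. The first choice shows that almost every $F^{\omega,\omega'}$ is nonnegative a.e. The second shows that $\mathbb E(F^{\omega,\omega'})^2$ has average at least $\mu$. The third, tested against functions of $Z$ and combined with (3), gives
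$$\iint\Phi_{F^{\omega,\omega'}}(z)\,d\omega\,d\omega'\le(12\|z\|_1)^k\quad\text{on }I.$$
By Fatou's lemma, almost every $(\omega,\omega')$ satisfies
$$\liminf_{j\to\infty}\ j^k\int_I\Phi_{F^{\omega,\omega'}}(y/j)\,dy<\infty.$$
For a nonnegative $C^k$ function, a lowest nonzero Taylor form of degree below $k$ would be nonnegative with positive integral, making this limit infinite. Hence $\Phi_{F^{\omega,\omega'}}(z)=O(|z|^k)$. Choose such a pair with $\mathbb E(F^{\omega,\omega'})^2\ge\mu$ and apply Lemma C.2. ∎

### C.2 FROM INTEGER INPUTS TO SPHERES

Let $R=\{x\in\mathbb R^n:\frac12\le|x|\le1\}^m$, and give $X_N=\mathbb Z^{mn}\cap NR$ the uniform measure. For a kernel $F$ on $X_N$ and $t\in\mathbb Z^m$, put
$$\phi_F(t)=N^{2m}\,\mathbb E[F\cdot\mathbb I(Z=t)].$$

**Lemma C.4.** *Fix $m$, $n\ge6$ and $\varepsilon>0$. There are $Q\in\mathbb N$ and $\eta>0$ such that, for all large $N$ and every kernel $F$ on $X_N$,*
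$$|\phi_F(t)-\phi_F(t')|\le\varepsilon\quad\text{whenever }t\equiv t'\ (\mathrm{mod}\ Q)\text{ and }\|t-t'\|_\infty\le\eta N^2.$$

*Proof.* We use the circle method. Write $\mathrm e(y)=e^{2\pi iy}$ and $J=\{-N,\dots,N\}$, and let $\|y\|$ be the distance from $y$ to $\mathbb Z$. For $\xi\in\mathbb R/\mathbb Z$, define
$$H(\xi)=\min_{q\in\mathbb N}\big(q+N^2\|q\xi\|\big).$$
Dirichlet's approximation theorem gives $1\le H\le2N$.

Let $K$ be the largest number of $a\in J$ for which $a\xi$ lies in one arc of length $1/N$. These correspond to $K$ points of the determinant-one lattice $\{(a,a\xi-j):a,j\in\mathbb Z\}$ in a box of width $2N$ and height $1/N$. If the points are not collinear, Pick's theorem gives $K\le6$. If they are collinear and $K\ge2$, the closest pair gives a positive integer $q\le2N/(K-1)$ with $\|q\xi\|\le1/(N(K-1))$. Then $H\le3N/(K-1)$. In all cases, $K\le12N/H$.

The points $a\xi$ split into at most $3K$ families that are each $1/N$-separated. For each family, the large sieve (Montgomery & Vaughan, 1973) states that
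$$\sum_a\Big|\sum_{b\in J}f_b\,\mathrm e(ab\xi)\Big|^2\le(|J|+N)\sum_b|f_b|^2.$$
Thus the matrix $|J|^{-1}(\mathrm e(ab\xi))_{a,b\in J}$ has squared operator norm at most $3K/N\le36/H(\xi)$.

Extend the features by zero to $J^{mn}$, in which $X_N$ has density bounded below. Taking tensor products gives
$$|\mathbb E[F\,\mathrm e(\xi^TZ)]|\le C\prod_{l=1}^mH(\xi_l)^{-3}\qquad\text{for }\xi\in(\mathbb R/\mathbb Z)^m.$$
In this proof, constants $C$ depend only on $m,n$.

The set $\{H\le h\}$ has measure at most $2h^2/N^2$. A dyadic sum gives $N^2\int H^{-3}\le C$ and $N^2\int_{H>h}H^{-3}\le C/h$. By Fourier inversion,
$$|\phi_F(t)-\phi_F(t')|\le CN^{2m}\int\prod_lH(\xi_l)^{-3}\,\big|\mathrm e(\xi^T(t-t'))-1\big|\,d\xi.$$
Take an integer $h$ and $Q=h!$. The region where some $H(\xi_l)>h$ contributes at most $C/h$. Elsewhere, each $\xi_l$ is within $h/N^2$ of a fraction whose denominator divides $Q$. There $\|\xi^T(t-t')\|\le mh\eta$, so the contribution is at most $Ch\eta$. Choose $h$ large and then $\eta$ small. ∎

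**Proposition C.5.** *Let $P$ be a real polynomial of degree $d\ge1$ in $m$ variables. Suppose $A=\{y\in\mathbb Q^m:P(y)\in S\}$ is finite and nonempty. Then*
$$\mathrm{dc}(\mathcal H_S^n)\ge c\,n^{\alpha(A)/d},$$
*where $c>0$ depends only on $m,d,\alpha(A)$. This holds even if datasets are restricted to $\mathbb Z^n$.*

*Proof.* **Step 1: reduction.** Rescale the variables of $P$ so that $A\subset\mathbb Z^m$, and put $k=\alpha(A)$. For $w,x\in\mathbb Z^{mn}$ and $\lambda\in\mathbb N$, the number $P(Z(w,x)/\lambda)$ lies in $S$ exactly when $Z(w,x)\in\lambda A$. This number is linear in the $n'=\binom{mn+d}{d}$ monomials of $x$ of degree at most $d$.

Hence the classifiers $x\mapsto\mathbb I(Z(w,x)\in\lambda A)$ can be linearized on every $X_N$ in dimension $r=\mathrm{dc}(\mathcal H_S^{n'})$. Dimension complexity is at least 1 and is nondecreasing in the input dimension. It thus suffices to prove $r\ge cn^k$ for $n$ large in terms of $m,k$. Fix such an $n$. We may assume $r\le n^k$.

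**Step 2: a limit that remembers residues.** Fix $\delta>0$ with $4\delta\|a\|_\infty<\frac12$ for all $a\in A$. Fix $\varepsilon>0$, and take $Q,\eta$ from Lemma C.4. Choose positive multiples $\lambda_N$ of $Q$ with $\lambda_N/N^2\to\delta$.

The linearization has strict signs, so none of its weight vectors lies in the space $U^\perp$ of Lemma A.1. That lemma gives kernels $F_N$ on $X_N$ with $\mathbb EF_N^2\ge1/r$, which are nonpositive when $Z\in\lambda_NA$ and nonnegative otherwise. In particular, $\phi_{F_N}(\lambda_Na)\le0$ for $a\in A$.

For $0<\eta'<\eta$, sum Lemma C.4 over all $t\in Q\mathbb Z^m$ with $\|t-\lambda_Na\|_\infty\le\eta'N^2$. This gives
$$\mathbb E\big[F_N\cdot Q^m\mathbb I(Z\in Q\mathbb Z^m)\cdot\mathbb I(\|Z-\lambda_Na\|_\infty\le\eta'N^2)\big]\le\varepsilon(2\eta')^m+o(1).\tag{4}$$

Give $\Omega=R\times\{0,\dots,Q-1\}^{mn}$ the uniform measure. Send $(x,\rho)\in\Omega$ to the integer point $Q\lfloor Nx/Q\rfloor+\rho$. The law of this point is within $o(1)$ in total variation of the uniform law on $X_N$. Pull the features back to $\Omega$, using zero outside $X_N$, and apply Lemma A.2.

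Call the limit family $F$, and include $\omega,\omega'$ in expectations from now on. Then $\mathbb EF^2\ge1/r$. Since $Z/N^2$ converges in law to an atomless distribution, $\mathbb P(Z\in\lambda_NA)\to0$. Hence $F\ge0$ a.e.

Let $\rho',\rho$ be the residues attached to $w,x$, and put $\kappa=Q^m\mathbb I(Z(\rho',\rho)\in Q\mathbb Z^m)$. The last indicator in (4) converges a.e. on $\Omega^2$, so
$$\mathbb E\big[\kappa F\cdot\mathbb I(\|Z(w,x)-\delta a\|_\infty\le\eta')\big]\le\varepsilon(2\eta')^m.\tag{5}$$

**Step 3: the congruence loses little mass.** Expand $\kappa=\sum_\xi\mathrm e(\xi^TZ(\rho',\rho))$ over $\xi\in(Q^{-1}\mathbb Z/\mathbb Z)^m$. If $\xi_l$ has reduced denominator $q_l$, orthogonality of characters shows that the corresponding term has operator norm $\prod_lq_l^{-n/2}$ under the uniform measure. Therefore any kernel $K$ on $\Omega\times[0,1]$ satisfies
$$|\mathbb E[\kappa K]-\mathbb EK|\le\Big(1+\sum_{q\ge2}q^{1-n/2}\Big)^m-1=O_m(2^{-n/2}).$$
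This bound does not depend on $Q$. It is at most $1/(2r)$, since $n$ is large and $r\le n^k$. Taking $K=1$ and $K=F^2$ yields
$$\mathbb E\kappa\le2,\qquad\mathbb E[\kappa F^2]\ge1/(2r).\tag{6}$$

**Step 4: choosing spheres.** Let $p$ collect $\omega,\omega',\rho,\rho'$ and the radii $|w_l|,|x_l|$. Conditionally on $p$, the function $F$ is a kernel $F_p$ on $\Sigma$. It is nonnegative a.e. for almost every $p$. Let $\Delta_p$ be the diagonal matrix with entries $1/(|w_l||x_l|)\in[1,4]$.

On $\Sigma^2$, the density of $Z$ is bounded below on $I$. Divide (5) by $(2\eta')^m$ and let $\eta'\to0$. Continuity of $\Phi_{F_p}$ and Fatou's lemma give
$$\mathbb E_p\Big[\kappa\sum_{a\in A}\Phi_{F_p}(\delta\Delta_pa)\Big]\le C'\varepsilon,$$
where $C'$ depends only on $m,n,|A|$.

By (6) and $F^2\le1$, the parameters with $\mathbb EF_p^2\ge1/(8r)$ have $\kappa$-weighted measure at least $1/(4r)$. One of them therefore has $F_p\ge0$ a.e. and
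$$\sum_{a\in A}\Phi_{F_p}(\delta\Delta_pa)\le4rC'\varepsilon.$$
Take $\varepsilon=\delta^k/(4rC')$ and repeat the construction along a sequence $\delta\to0$. Lemma C.3 gives $1/(8r)\le C_{m,k}n^{-k}$. ∎

For the lower bound of Theorem 2.2, take $P(y)=\theta_0+\theta^Ty$.

For Theorem 2.1, take $P(y)=\theta+(\theta'-\theta)y$ with distinct $\theta,\theta'\in S$. Algebraic independence gives $A=\{0,1\}$. A nonnegative polynomial in one variable has real zeros of even multiplicity, so $\alpha(A)=2|A|=4$. The constant is absolute because $m=d=1$. Both theorems are now proved.

### C.3 MEASURABLE FEATURES

We prove Theorem 2.4. Suppose a Lebesgue measurable $v:\mathbb R^n\to\mathbb R^r$ linearizes $\mathcal H_S^n$ on every finite set. It is nowhere zero, since the signs are strict. By Fubini's theorem and rescaling, we may assume that it is measurable on $\mathbb S^{n-1}$. Apply Lemma A.1 there to obtain $U,\tilde v$.

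Fix a finite $A\subseteq S$ and $\delta>0$ with $\delta A\subset[-\frac1{48},\frac1{48}]$. For each unit $w$, there is a unit $u\in U$ such that, for all $x\in\mathbb S^{n-1}$,
$$\langle u,\tilde v(x)\rangle\le0\ \text{ if }w^Tx\in\delta S,\qquad\langle u,\tilde v(x)\rangle\ge0\ \text{ otherwise}.$$
Indeed, Lemma A.1(ii) supplies such a vector for each finite set containing a point with $v(x)\in U$. Compactness of the unit sphere of $U$ then supplies one for all $x$.

Change $\tilde v$ on a null set to make it Borel. For almost every $w$, this does not change its average $\bar v_a(w)$ over $\{x\in\mathbb S^{n-1}:w^Tx=\delta a\}$, for any $a\in A$. Consider the pairs of unit vectors $w\in\mathbb R^n$, $u\in U$ with
$$\langle u,\tilde v\rangle\ge0\text{ a.e.},\qquad\langle u,\bar v_a(w)\rangle\le0\text{ for all }a\in A.$$
They form a Borel set with compact sections. Since $S$ is countable, almost every section is nonempty. A Borel set with compact sections has a Borel selector on its projection (Kechris, 1995, Theorem 18.18). We obtain a kernel $F$ on $\mathbb S^{n-1}$ with
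$$F\ge0\text{ a.e.},\qquad\mathbb EF^2\ge1/r,\qquad\Phi_F(\delta a)=0\text{ for }a\in A.$$

If $|S|=s<\infty$, take $A=S$ and let $\delta\to0$. Lemma C.3 with $m=1$ and $k=2s$ gives $r\ge n^{2s}/C_{1,2s}$ for large $n$. This matches (1).

If $S$ is infinite, take $|A|=L=\lfloor(n-4)/2\rfloor$. Then $\Phi_F$ has $L$ zeros in $[-\frac1{48},\frac1{48}]$. On this interval, the interpolation remainder formula and Lemma C.1 give $\Phi_F\le24^{-L}12^L=2^{-L}$. Concentration on the sphere yields
$$\frac1r\le\mathbb EF^2\le\mathbb EF\le2^{-L}+\mathbb P\big(|w^Tx|>\tfrac1{48}\big)\le2^{-L}+2e^{-n/4608}.\qquad∎$$

## D PROOF OF COROLLARY 2.3

**(a)** Choose an affine $P$ in one variable such that $P(\mathbb Q)$ contains a largest commensurable subset of $S$. By maximality, it contains exactly $\ell$ elements of $S$. Proposition C.5 gives $\Omega(n^{2\ell})$.

For the upper bound, let $A$ be a rational model and put $d=\max\{\ell,\lceil s/2\rceil\}$. Collinear points of $A$ correspond to commensurable offsets, so every line contains at most $\ell$ of them.

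Fix $t\notin A$. List $A$ so that points on the same line through $t$ are consecutive, and group the points by their position modulo $d$. Each group has at most two points, and no group contains two points collinear with $t$. Each group therefore lies in a hyperplane that misses $t$. The product of the corresponding affine functions has degree at most $d$, vanishes on $A$ and is nonzero at $t$.

Now sum the squares of a basis of the polynomials of degree at most $d$ that vanish on $A$. The zero set of this sum is exactly $A$, so $\beta(A)\le2d$ and Theorem 2.2 applies. If $S$ is not commensurable, then $s\ge3$ and $d\le s-1$.

**(b)** Here $\ell\ge q$, and the polynomial $\sum_l\prod_{j=1}^q(y_l-j)^2$ shows that $\beta(A)\le2q$.

**(c)** Proposition C.5 with $P(y)=y+y^2\sqrt2$ gives $\Omega(n^{2s/2})$. The set $A=\{(j,j^2):1\le j\le s\}$ is a rational model. There is a polynomial $g$ of degree $s$ with $g(y,y^2)=\prod_j(y-j)^2$. Given a finite $T$ disjoint from $A$, the polynomial
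$$g(y_1,y_2)+K(y_2-y_1^2)^2-\varepsilon$$
is negative on $A$ and positive on $T$ for large $K$ and then small $\varepsilon>0$. Hence $\beta(A)\le\max\{s,4\}=s$. ∎

For five points on a circle, the last construction gives $\beta\le5$. Use the equation of the circle in place of the parabola, and take $g$ to be the product of the five tangent equations, each signed to be nonnegative on the circle. Part (a) gives the lower bound $\Omega(n^4)$ quoted in Section 3.

## E INTERPRETATION

### E.1 RELATED WORKS

Lau et al. (2024) state a VC dimension lower bound of $2n+s$. Their argument places each new hyperplane after choosing the data, so it lets the offsets vary. For fixed $S$, the bound cannot hold in general, because VC dimension is at most dimension complexity and Theorem 2.1 bounds the latter independently of $s$. Corollary 2.3(a) and Theorem 2.4 give settings in which every hyperplane does increase expressivity.

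The closest earlier lower bounds that we know concern integer offsets. Parity on $2s$ bits is a separator with $s$ equally spaced hyperplanes, and Forster (2002) gives sign-rank at least $\binom n{2s}^{1/2}$ for these parities. Sherstov (2011) determines the logarithm of the sign-rank for predicates of the Boolean inner product, up to polylogarithmic factors. Neither result determines the exponent of $n$. Our proof starts from Forster's scaling and uses Gegenbauer expansions in the tradition of Delsarte et al. (1977). Bun & Juvekar (2026) also analyze arrangements on products of spheres, to prove that unbounded-error communication is not closed under intersection.

Converting polynomial equations into halfspaces by squaring, and letting one term dominate another, are standard devices (see Göös et al., 2025). Bukh (2017) shows that integer relations among the allowed entries affect the ranks of matrices with few distinct entries. Equation (2) is in the spirit of Rosenlicht (1974), who gives differential equations whose distinct nonconstant solutions are algebraically independent. The gap between measurable and arbitrary features parallels the one for graph colorings in Shelah & Soifer (2003).

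### E.2 REJECTING UNSEEN ANOMALIES

Suppose $S$ is algebraically independent and the normal region is $\{x:w^Tx+b\in S\}$ for unknown $w,b$. Let $v_2(x)$ list the monomials of degree at most two in the vector $\hat x$ of Appendix B.1. By (2), the normal region is the preimage under $v_2$ of a linear subspace.

Consider the detector that accepts $x$ when $v_2(x)$ lies in the span of the features of previously confirmed normal data. It never accepts an anomaly. Each rejected datum that is then confirmed as normal increases the dimension of the span. Thus there are at most $\binom{4n+2}{2}$ such false alarms, even with infinitely many hyperplanes. For general real inputs this guarantee is not computational. For rational inputs the derivations vanish, and the detector is ordinary linear algebra on quadratic features.
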